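\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\E}{\mathbb{E}}

\title{A Short Analysis of Approximate Regularized\\ Stochastic Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the approximate stochastic Frank-Wolfe (FW) algorithm of
\citet{ye2017} for nonsmooth convex functions, and give a short proof of its
convergence theorem.
We measure the error of the iterates against a fixed point rather than a moving
minimizer, and show that it satisfies the ordinary linear FW recurrence.
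The theorem then follows from a telescoping sum.
The proof needs no stability bound for the minimizers, no nonlinear recurrence,
and no tuned potential function.
It covers all the regularizers, step sizes, weights and oracle errors of the
original theorem, and gives a smaller constant.
\end{abstract}

\section{Introduction}

Let $W$ be the convex hull of a set $S$ of atoms, and consider the problem
\begin{align}
  \min_{w \in W} f(w), \qquad f(w) = \frac{1}{n} \sum_{i=1}^{n} f_i(w),
\end{align}
where the $f_i$ are convex and Lipschitz but need not be smooth.
The FW algorithm \citep{frank1956,jaggi2013} accesses $W$ only by minimizing
linear functions over $S$, but its usual analysis requires a smooth objective.
\citet{ye2017} therefore apply approximate FW steps to a smooth model, built
from a regularizer and the past stochastic subgradients.
Their Theorem~6 bounds the expected error for a whole family of step sizes and
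weights, and gives the rate $O(t^{-1/4})$ after $t$ iterations.

In this paper, we derive that theorem from the recurrence
\begin{align}
  e_{k+1} \le (1 - \eta_k) e_k + C \eta_k^2, \label{eq:rec}
\end{align}
which is familiar from FW with step sizes $\eta_k$ on a fixed smooth function.
The idea is as follows.
Compare the iterate with an arbitrary fixed point, at distance $r$ from it.
A new subgradient raises the error by an amount linear in $r$.
The model is strongly convex, so the FW step gains an extra amount quadratic in
$r$, which the standard FW bound discards.
If we keep this gain, the net effect is bounded whatever $r$ is, and we never
have to follow the minimizer of the model from one iteration to the next.

The algorithm is a variant of online FW \citep{hazan2012,hazan2016}, for which
we know of two kinds of analysis.
The first combines a regret bound for the exact minimizers of the models with
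an induction showing that the iterates track them
\citep{hazan2016,garber2021,braun2022}.
The regret bound rests on a stability estimate for consecutive minimizers, and
the induction involves the square root of the error.
\citet{ye2017} take this route.
Their Lemma~3 is the regret bound, which they transfer to the iterates through
translated losses, and their Lemma~4 solves a recurrence containing both
$e_{k+1}$ and $\sqrt{e_{k+1}}$.
The second kind is the simplified analysis of \citet{weibel2026a}, extended by
\citet{weibel2026b}.
It uses a potential that contains the squared distance to the current
minimizer.
The one-step inequality involves two consecutive minimizers, and is verified
through a sum-of-squares certificate found with semidefinite programming.
That analysis gives an optimized constant, which we do not try to match.
It is given for a quadratic regularizer, an exact oracle and particular
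tunings, and so does not cover the theorem considered here.

The individual tools we use are standard.
The models are those of dual averaging \citep{nesterov2009}, where it is also
routine to absorb a linear term by strong convexity.
\citet{jaggi2013} treats an inexact gradient as an error of the linear oracle.
Our telescoping sum is the be-the-leader argument of \citet{kalai2005}, which
has been used for FW methods by \citet{garber2016} and \citet{wan2021}, among
others.
Our contribution is the linear recurrence at a fixed point in
Lemma~\ref{lem:main}.
The proofs below rely on none of the cited results.

\section{Approximate Regularized Stochastic Frank-Wolfe}

Algorithm~\ref{alg:arsfw} is Algorithm~4 of \citet{ye2017}.
Its parameters are a regularizer $\Phi$ and deterministic sequences of step
sizes $\eta_k$, weights $\sigma_k$ and tolerances $\epsilon_k$.
We write $\nabla f_i(w)$ for a subgradient of $f_i$ at $w$.

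\begin{algorithm}[h!]
\caption{Approximate Regularized Stochastic FW \citep{ye2017}}
\label{alg:arsfw}
\begin{algorithmic}
\State Set $w_1 = \argmin_{w \in W} \Phi(w)$ and $\bar g_1 = 0$.
\For{$k = 1, 2, \ldots$}
  \State Find an atom $d_k \in S$ with
    $(\bar g_k + \nabla \Phi(w_k))^\top (d_k - d) \le \epsilon_k$
    for all $d \in S$.
  \State Set $w_{k+1} = (1 - \eta_k) w_k + \eta_k d_k$.
  \State Draw $i_k$ uniformly from $[n]$, independently of the past.
  \State Set $g_k = \nabla f_{i_k}(w_k)$ and
    $\bar g_{k+1} = \bar g_k + \sigma_k g_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The condition on $d_k$ is preserved by convex combinations, so
\begin{align}
  (\bar g_k + \nabla \Phi(w_k))^\top (d_k - u) \le \epsilon_k
  \quad \text{for all } u \in W. \label{eq:oracle}
\end{align}

\subsection{Assumptions} \label{sec:assume}

The set $W$ lies in a Euclidean or Hilbert space and has finite diameter $D$.
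We take $D > 0$, as otherwise there is nothing to prove, and we take $W$ to be
closed.\footnote{Closedness only ensures that the minimizers $y_k$ below exist.
Without it, take $y_k$ in the closure of $W$, to which \eqref{eq:oracle} and
\eqref{eq:phi} extend by continuity.}
Each $f_i$ is convex with $\norm{\nabla f_i(w)} \le L$ on $W$, and $w^*$
minimizes $f$ over $W$.
The regularizer is $\rho$-strongly convex and $1$-smooth, so for all
$u, w \in W$,
\begin{align}
  \frac{\rho}{2} \norm{u - w}^2
  \le \Phi(u) - \Phi(w) - \nabla \Phi(w)^\top (u - w)
  \le \frac{1}{2} \norm{u - w}^2. \label{eq:phi}
\end{align}
In particular, $\rho \le 1$.
Let $R^2 = \max_{w \in W} \Phi(w) - \Phi(w_1)$.

We record two basic consequences.
If $F$ is $\Phi$ plus an affine function, then $F$ also satisfies
\eqref{eq:phi}.
Its minimizer $y$ over $W$ has $\nabla F(y)^\top (w - y) \ge 0$, and hence
\begin{align}
  \frac{\rho}{2} \norm{w - y}^2 \le F(w) - F(y)
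  \quad \text{for all } w \in W. \label{eq:growth}
\end{align}
For $F = \Phi$, this places $W$ in a ball of radius $R\sqrt{2/\rho}$ around
$w_1$, and so $D^2 \le 8R^2/\rho$.\footnote{The proof of \citet{ye2017} uses
$D^2 \le 2R^2/\rho$, which fails for $W = [-1,1]$ and $\Phi(w) = w^2/2$.
Theorem~\ref{thm:main} shows that their stated constants are nevertheless
valid.}

\subsection{Convergence Rate}

\begin{thm} \label{thm:main}
Under the assumptions of Section~\ref{sec:assume}, fix $t \ge 1$,
$\lambda \ge 1$, $c > 0$ and $p \in [0,1)$.
Suppose that for $k \le t$,
\begin{align*}
  \eta_k = k^{-p}, \qquad
  \epsilon_k = \frac{(\lambda - 1) R^2}{\rho} \eta_k, \qquad
  0 \le \sigma_k \le c \eta_k^{3/2},
\end{align*}
with the $\sigma_k$ not all zero.
Put $\bar w_t = \sum_{k=1}^t \sigma_k w_k / \sum_{k=1}^t \sigma_k$ and
$B = \frac{4L}{\rho} \sqrt{\frac{\lambda R^2 + c^2 L^2}{1 - p}}$.
Then
\begin{align}
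  \E f(\bar w_t) - f(w^*)
  \le B \, \frac{\sum_{k=1}^t \sigma_k \sqrt{\eta_k}}{\sum_{k=1}^t \sigma_k}
    + \frac{R^2}{\sum_{k=1}^t \sigma_k}. \label{eq:rate1}
\end{align}
For $p = \frac12$, this gives
\begin{align}
  \E f(\bar w_t) - f(w^*)
  &\le B \, \frac{\ln t + 1}{t^{1/4}} + \frac{R^2}{c\, t^{1/4}}
  && \text{if } \sigma_k = c k^{-3/4}, \label{eq:rate2} \\
  \E f(\bar w_t) - f(w^*)
  &\le \left( \frac{4B}{3} + \frac{R^2}{c} \right) \frac{1}{t^{1/4}}
  && \text{if } \sigma_k = c t^{-3/4}. \label{eq:rate3}
\end{align}
\end{thm}

Theorem~6 of \citet{ye2017} consists of these three bounds with
$3L\sqrt{2K/\rho} + 2cL^2/\rho$ in place of $B$, where
\begin{align*}
  K = \left( \sqrt{\frac{1}{2\rho}} \frac{cL}{1-p}
    + \sqrt{\frac{\lambda R^2 + c^2 L^2}{\rho (1-p)}
    + \frac{c^2 L^2}{2\rho (1-p)^2}} \right)^2
  \ge \frac{\lambda R^2 + c^2 L^2}{\rho (1-p)}.
\end{align*}
Since $B \le 4L\sqrt{K/\rho} \le 3L\sqrt{2K/\rho}$, Theorem~\ref{thm:main}
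implies it.\footnote{Their statement also lists $p = 1$, where $K$ is infinite
and the bound is vacuous.
The choice $\sigma_k = ck^{-3/4}$ for \eqref{eq:rate2} is implicit in their
statement and explicit in their proof.}

The proof uses one lemma, about the models
\begin{align*}
  F_k(w) = \Phi(w) + \sum_{j=1}^{k} \sigma_j g_j^\top (w - w_j),
  \qquad 0 \le k \le t.
\end{align*}
Note that $F_k$ includes $g_k$, which is drawn after $w_k$ and $d_k$ are
chosen.
The lemma says that $w_k$ nearly minimizes $F_k$ all the same, and this is what
makes a stability estimate unnecessary.

\begin{lem} \label{lem:main}
In the setting of Theorem~\ref{thm:main}, let
$C = \frac{c^2 L^2}{2\rho} + \frac{(\lambda - 1) R^2}{\rho} + 2cLD
+ \frac{D^2}{2}$.
On every run of the algorithm, for all $u \in W$ and $1 \le k \le t$,
\begin{align*}
  F_k(w_k) - F_k(u) \le \frac{C}{1-p} \, \eta_k.
\end{align*}
\end{lem}

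\begin{proof}
Fix $u$, and let $e_k = F_k(w_k) - F_k(u)$, which may be negative.
For $k < t$, write $r = \norm{w_k - u}$ and $s = cL\eta_k^{3/2}$.
Both $\sigma_k g_k$ and $\sigma_{k+1} g_{k+1}$ have norm at most $s$.
As $\nabla F_k(w_k) = \bar g_k + \nabla \Phi(w_k) + \sigma_k g_k$, the oracle
condition \eqref{eq:oracle} gives
$\nabla F_k(w_k)^\top (d_k - u) \le \epsilon_k + sD$.
Also, $\norm{w_{k+1} - u} \le r + \eta_k D$.
Therefore
\begin{align*}
  e_{k+1}
  &= F_k(w_{k+1}) - F_k(u) + \sigma_{k+1} g_{k+1}^\top (w_{k+1} - u) \\
  &\le e_k + \eta_k \nabla F_k(w_k)^\top (d_k - w_k)
    + \tfrac12 \eta_k^2 D^2 + s (r + \eta_k D)
    && \text{(smoothness)} \\
  &\le e_k + \eta_k \nabla F_k(w_k)^\top (u - w_k) + sr
    + \eta_k \epsilon_k + 2 \eta_k s D + \tfrac12 \eta_k^2 D^2
    && \text{(oracle)} \\
  &\le (1 - \eta_k) e_k + \left( sr - \tfrac12 \rho \eta_k r^2 \right)
    + \eta_k \epsilon_k + 2 \eta_k s D + \tfrac12 \eta_k^2 D^2.
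    && \text{(strong convexity)}
\end{align*}
For every $r$, we have
$sr - \frac12 \rho \eta_k r^2 \le \frac{s^2}{2\rho\eta_k}
= \frac{c^2 L^2}{2\rho} \eta_k^2$.
Together with $s \le cL\eta_k$, this proves the recurrence \eqref{eq:rec}.

Since $w_1$ minimizes $\Phi$, we have
$e_1 \le \sigma_1 g_1^\top (w_1 - u) \le cLD \le C$, so the claim holds for
$k = 1$.
If it holds for $k$, then \eqref{eq:rec} gives
\begin{align*}
  e_{k+1} \le \frac{C}{1-p} \, \eta_k (1 - p\eta_k)
  \le \frac{C}{1-p} \, \eta_{k+1},
\end{align*}
because $\eta_{k+1}/\eta_k = (1 + 1/k)^{-p} \ge 1 - p/k \ge 1 - p\eta_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From $2cLD \le 2c^2L^2 + D^2/2$, $D^2 \le 8R^2/\rho$ and
$\rho \le 1 \le \lambda$, we get $C \le 8(\lambda R^2 + c^2L^2)/\rho$.
Let $y_k$ minimize $F_k$ over $W$.
Then \eqref{eq:growth} and Lemma~\ref{lem:main} with $u = y_k$ give
$L \norm{w_k - y_k} \le B \sqrt{\eta_k}$ for $1 \le k \le t$, and so
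\begin{align*}
  F_{k-1}(y_{k-1}) - F_k(y_k)
  \le F_{k-1}(y_k) - F_k(y_k)
  = \sigma_k g_k^\top (w_k - y_k)
  \le B \sigma_k \sqrt{\eta_k}.
\end{align*}
Summing over $k$, and using $F_0(y_0) = \Phi(w_1)$, we obtain
\begin{align}
  \sum_{k=1}^t \sigma_k g_k^\top (w_k - w^*)
  &= \Phi(w^*) - F_t(w^*) \nonumber \\
  &\le R^2 + F_0(y_0) - F_t(y_t)
  \le R^2 + B \sum_{k=1}^t \sigma_k \sqrt{\eta_k}. \label{eq:regret}
\end{align}
By convexity, $g_k^\top (w_k - w^*) \ge f_{i_k}(w_k) - f_{i_k}(w^*)$.
The right side has mean $\E f(w_k) - f(w^*)$, because $i_k$ is independent of
$w_k$.
Taking expectations in \eqref{eq:regret}, dividing by $\sum_k \sigma_k$ and
applying Jensen's inequality proves \eqref{eq:rate1}.

Finally, let $p = \frac12$.
Both choices of weights have $\sum_k \sigma_k \ge c t^{1/4}$.
For $\sigma_k = ck^{-3/4}$, we have
$\sum_k \sigma_k \sqrt{\eta_k} = c \sum_k k^{-1} \le c (\ln t + 1)$, which
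gives \eqref{eq:rate2}.
For $\sigma_k = ct^{-3/4}$, we have
$\sum_k \sigma_k \sqrt{\eta_k} = c t^{-3/4} \sum_k k^{-1/4} \le 4c/3$, which
gives \eqref{eq:rate3}.
\end{proof}

The finite-sum form of $f$ enters only through the expectation step, so the
same proof applies to $f(w) = \E f_z(w)$ with independent samples of $z$.

\section{Conclusion}

We have proved the nonsmooth convergence theorem of \citet{ye2017} with one
linear recurrence and one telescoping sum.
The constant is also smaller: as $p \to 1$, it grows like $(1-p)^{-1/2}$ rather
than $(1-p)^{-1}$.

The bound \eqref{eq:regret} holds for any vectors $g_k$ of norm at most $L$.
With $p = \frac12$ and $\sigma_k = ct^{-3/4}$, it is thus an $O(t^{3/4})$
regret bound, and in high dimension this order is optimal for online algorithms
that make one linear optimization per round \citep{weibel2026b}.
Our argument does not decide whether Algorithm~\ref{alg:arsfw} converges faster
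when the $g_k$ are stochastic subgradients of a single function.

{\small
\begin{thebibliography}{99}

\bibitem[Braun et~al.(2022)]{braun2022}
G.~Braun, A.~Carderera, C.~W. Combettes, H.~Hassani, A.~Karbasi, A.~Mokhtari,
and S.~Pokutta.
Conditional gradient methods. arXiv:2211.14103, 2022.

\bibitem[Frank and Wolfe(1956)]{frank1956}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[Garber and Hazan(2016)]{garber2016}
D.~Garber and E.~Hazan.
A linearly convergent variant of the conditional gradient algorithm under
strong convexity, with applications to online and stochastic optimization.
\emph{SIAM Journal on Optimization}, 26(3):1493--1528, 2016. arXiv:1301.4666.

\bibitem[Garber and Kretzu(2021)]{garber2021}
D.~Garber and B.~Kretzu.
Revisiting projection-free online learning: the strongly convex case.
In \emph{AISTATS}, 2021. arXiv:2010.07572.

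\bibitem[Hazan(2016)]{hazan2016}
E.~Hazan.
Introduction to online convex optimization.
\emph{Foundations and Trends in Optimization}, 2(3--4):157--325, 2016.
Updated version: arXiv:1909.05207.

\bibitem[Hazan and Kale(2012)]{hazan2012}
E.~Hazan and S.~Kale.
Projection-free online learning. In \emph{ICML}, 2012. arXiv:1206.4657.

\bibitem[Jaggi(2013)]{jaggi2013}
M.~Jaggi.
Revisiting Frank-Wolfe: projection-free sparse convex optimization.
In \emph{ICML}, 2013.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Nesterov(2009)]{nesterov2009}
Y.~Nesterov.
Primal-dual subgradient methods for convex problems.
\emph{Mathematical Programming}, 120(1):221--259, 2009.

\bibitem[Wan and Zhang(2021)]{wan2021}
Y.~Wan and L.~Zhang.
Projection-free online learning over strongly convex sets.
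In \emph{AAAI}, 2021. arXiv:2010.08177.

\bibitem[Weibel et~al.(2026a)]{weibel2026a}
J.~Weibel, P.~Gaillard, W.~M. Koolen, and A.~Taylor.
Optimized projection-free algorithms for online learning: construction and
worst-case analysis. In \emph{AISTATS}, 2026a. arXiv:2506.05855.

\bibitem[Weibel et~al.(2026b)]{weibel2026b}
J.~Weibel, P.~Gaillard, W.~M. Koolen, and A.~Taylor.
An $\Omega(T^{3/4})$ lower bound for projection-free online learning with
linear minimization oracles. arXiv:2610.37845, 2026b.

\bibitem[Ye and Bartlett(2017)]{ye2017}
N.~Ye and P.~Bartlett.
Approximate and stochastic greedy optimization. arXiv:1705.09396, 2017.

\end{thebibliography}
}

\end{document}
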